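\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newtheorem*{conda}{Condition A}
\newtheorem*{condb}{Condition B}
\newtheorem*{condtone}{Condition T1}
\newtheorem*{condt}{Condition T}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\title{Optimal Truth-telling Reservations over Many Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Zhang and Huberman gave a reservation contract under which a user
truthfully reports, and once revises, his probability of needing a
resource, while a coordinator profits. We allow any number of periods,
any strictly increasing prices, and risk-neutral users who learn in
arbitrary ways. Among contracts whose bill depends only on the user's
own reported probabilities and final claim, we characterize the
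expected payments of those that are truthful, profitable and no more
expensive than direct purchase, however the user learns. We determine
exactly the largest share of the gain from pooling that such a contract
can guarantee the coordinator. An explicit contract attains it, and
strictly truthful contracts come arbitrarily close. For prices
$1,C,C^2$ this share is $2/(C+2)$, whereas the original contract
guarantees at most $1/C^2$.
\end{abstract}

\section{Introduction}

When a resource becomes more expensive as its delivery date approaches,
a user with uncertain needs must either risk buying something he will
not use or risk paying the late price. A coordinator who serves many
independent users can avoid both risks, provided that he knows how
likely each of them is to show up. The resulting saving, which we call
the \emph{gain from pooling}, can be divided between him and the users.

Wu, Zhang and Huberman \cite{wzh} showed how to obtain these
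likelihoods through option contracts. Their main theorem concerns three
periods with prices $1,C,C^2$ and a user who receives one binary
signal. It states that, under a suitable quadratic contract, the user
does best by reporting in the first period and revising in the second,
that both reports are true, and that the coordinator profits. They also
describe a version for more periods, without proof.

That theorem leaves three questions open. First, which other contracts
have these properties? Second, when is a contract at least as good for
the user as buying directly, given that a direct buyer can also wait
for news? Third, how much of the gain from pooling can the coordinator
be sure to keep when he does not know how the news will arrive?

Later work on this model has added quality of service \cite{hwz} and
has simulated cloud brokers \cite{rogers,cartlidge}. No-show fees and
refunds have been studied in two period settings \cite{courty,ma},
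including settings where the seller does not know what the buyer knows
\cite{hinnosaar,robust}. Libgober and Mu \cite{libgober} study pricing
against an unknown dynamic learning process. In these papers on
screening and pricing, the problem is to allocate or sell a good to
buyers with private values.

A truth-telling reservation is also a proper scoring rule
\cite{savage}, and the closest work on the dynamic side is that of
Chambers and Lambert \cite{chambers}. It is well known that a sum of
static scoring rules elicits the current probability at each date.
Chambers and Lambert show how to elicit beliefs about future beliefs as
well, and Section S.4 of their supplement examines the limits of
first-order beliefs in dynamic decisions. Our separability result,
Lemma~\ref{lm:separate}, is in the same spirit, and we do not claim the
underlying principle as new. Scoring rules have also been optimized to
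reward the acquisition of information \cite{lhsw,lilibgober}. As far as
we know, none of this work determines the profit that can be guaranteed
against a user's option to time his own purchase.

This paper answers the three questions for every horizon and every
strictly increasing price sequence. As in \cite{wzh}, users are
risk-neutral, each needs at most one unit, and the bill depends only on
the user's own probability reports and on whether he claims the unit.
The contracts must work for every information structure.
Theorem~\ref{th:class} reduces their design to finitely many linear
inequalities and gives the exact share of the gain that each one
guarantees. Our main result, Theorem~\ref{th:main}, gives the largest
possible share and a contract that attains it.

The improvement is large for the geometric prices $c_t=C^{t-1}$,
$t=1,\dots,m$. For $m=3$, the guaranteed share rises from at most
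$1/C^2$ to $2/(C+2)$. For fixed $C$ and large $m$, it rises from at
most $1/c_m$ to order $1/\sqrt{c_m}$. For a fixed final price $c_m$ and
large $m$, it rises from $O(1/m)$ to $(1+o(1))\log\log m/\log m$.

We begin with two periods, where the building blocks are introduced.
Next we set up the general game and state the theorems. We then compare
the optimal contract with the quadratic one, and account for the cost
of strong incentives and of a finite population. The lemmas behind the
theorems are proved in the Appendix.

\section{The Two Period Model}

A unit costs $1$ in period 1 and $C>1$ in period 2, and a user needs it
with probability $p$. On his own he expects to spend $\min(1,Cp)$,
while a coordinator with many users can serve him at an average cost
close to $p$. It is convenient to describe a contract by the amount it
charges, in expectation, above $p$.

\subsection{The coordinator's margin}

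A \emph{margin} is a concave function $u:[0,1]\to\mathbb R$ with
$u(0)=u(1)=0$. It is nonnegative, and its two \emph{slopes} are
\begin{equation}
a=\lim_{p\downarrow0}\frac{u(p)}p,\qquad
b=\lim_{p\uparrow1}\frac{u(p)}{1-p}.
\end{equation}
Suppose that both are finite. By concavity,
\begin{equation}\label{eq:tent}
u(p)\le\min\{ap,\;b(1-p)\}.
\end{equation}
Let $u'(q)\in[-b,a]$ be the right derivative, or the left derivative
when $q=1$, and put
\begin{equation}\label{eq:FG}
F(q)=u(q)+(1-q)u'(q),\qquad G(q)=u(q)-qu'(q).
\end{equation}
This is the classical construction of a scoring rule from tangent
lines \cite{savage}.

\begin{lemma}\label{lm:static}
We have $0\le F\le a$, $0\le G\le b$ and $F(1)=G(0)=0$. Moreover,
\begin{equation}\label{eq:proper}
pF(q)+(1-p)G(q)\ge u(p),
\end{equation}
with equality at $q=p$. If $u$ is strictly concave, equality holds only
at $q=p$, and $F(q),G(q)>0$ for $0<q<1$.
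\end{lemma}
\begin{proof}
The left side of Eq.~(\ref{eq:proper}) is the supporting line
$u(q)+u'(q)(p-q)$. Taking $p=1$ and $p=0$ gives the lower bounds on $F$
and $G$. The upper bounds follow from Eq.~(\ref{eq:tent}) and
$-b\le u'\le a$.
\end{proof}

\subsection{The contract as an option}

A user who reports $q$ pays $G(q)$ at once, and pays a further
$1+F(q)-G(q)$ if he claims the unit. By Lemma~\ref{lm:static} he does
best by reporting $p$, and he then expects to pay $p+u(p)$. The
contract of \cite{wzh} has a quadratic margin $\kappa p(1-p)$, for
which $F(q)=\kappa(1-q)^2$ and $G(q)=\kappa q^2$.

The margin $u(p)=\min\{(C-1)p,\,1-p\}$ gives the coordinator the entire
gain from pooling. We will see that he cannot guarantee himself the
entire gain once there are three periods.

\section{A Multi Period Reservation}

There are now $m\ge2$ periods, and the unit is consumed in the last
one. The provider's prices are $1=c_1<c_2<\dots<c_m$. We write
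\begin{equation}
d_t=c_t-1,\qquad \delta_t=c_{t+1}-c_t .
\end{equation}
Sums over $t$ run from $1$ to $m-1$ unless stated otherwise.

\subsection{The information structure}

A \emph{user} is a probability space with a filtration
$\F_1\subseteq\dots\subseteq\F_m$, where $\F_1$ is trivial, together
with an $\F_m$-measurable variable $X\in\{0,1\}$ that indicates his
need. His probability in period $t$ is $p_t=\E[X\mid\F_t]$, and we
write $p=p_1$. He is \emph{finite} if the probability space is finite.
The coordinator knows nothing about the filtration.

A user who deals directly with the provider buys at a stopping time
$\tau\in\{1,\dots,m,\infty\}$, where $\tau\le m$ whenever $X=1$. With
$c_\infty=0$, his least expected cost is $V=\inf_\tau\E c_\tau$.
Backward induction gives $V=V_1$, where
\begin{equation}\label{eq:bellman}
V_m=c_mX,\qquad V_t=\min\{c_t,\;\E[V_{t+1}\mid\F_t]\}.
\end{equation}
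The gain from pooling is $V-p$. Either $\tau=1$ or $\tau\ge2$ almost
surely, so
\begin{equation}\label{eq:gain}
V-p\ge\min\{1-p,\;d_2p\}\ge\min(1,d_2)\,p(1-p).
\end{equation}

\begin{example}\label{ex:indiff}
(Indifferent users) Fix $k\in\{2,\dots,m\}$ and nested events
$\Omega_1\supset\dots\supset\Omega_k$ with $\Pr(\Omega_t)=1/c_t$. In
period $t\le k$ the user learns whether $\Omega_t$ has occurred. He
needs the unit exactly on $\Omega_k$.
\end{example}

For $t\le k$ this user has $p_t=c_t/c_k$ on $\Omega_t$ and $p_t=0$
elsewhere. Eq.~(\ref{eq:bellman}) gives $V_t=c_t\mathbf 1_{\Omega_t}$
for $t\le k$, so $V=1$ and $V-p=d_k/c_k$. Before period $k$, his
probability rises just fast enough to keep him indifferent between
buying and waiting. Information that keeps a buyer indifferent also
plays a central role in \cite{libgober}. These $m-1$ users will turn
out to be the only ones that limit the coordinator's guarantee.

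\subsection{The coordinator game}

A \emph{contract} is an arbitrary function
$P:[0,1]^{m-1}\times\{0,1\}\to\mathbb R$, announced in advance. The
game runs as follows.

\begin{enumerate}
\item (Periods $1,\dots,m-1$) The user reports a number
$q_t\in[0,1]$, which may depend on $\F_t$. Silence counts as a
repetition of the previous report, or as $0$ if there has been none.
\item (Period $m$) The user claims the unit ($x=1$) or does not
($x=0$), and pays $P(q;x)$, where $q=(q_1,\dots,q_{m-1})$.
\end{enumerate}

\emph{Truthful play} means reporting $q_t=p_t$ in every period,
claiming $x=X$, and buying nothing from the provider. Let $W$ be its
expected cost. As in \cite{wzh}, the coordinator's profit from the user
is measured by $W-p$. Section~\ref{sec:finite} adds the cost of
fluctuations in total demand. The following are the multi period forms
of three conditions of \cite{wzh}.

\begin{conda} The coordinator does not lose: $W\ge p$. \end{conda}
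\begin{condb} The user does not lose: $W\le V$. \end{condb}
\begin{condtone}
Every adapted sequence of reports has $\E P(q;X)\ge W$.
\end{condtone}

A contract is \emph{admissible} if these three conditions hold for
every finite user. Its \emph{share} is
\begin{equation}
\rho(P)=\inf\frac{W-p}{V-p},
\end{equation}
where the infimum is over finite users with $0<p<1$.

Our impossibility results assume only admissibility. The contracts we
construct satisfy a stronger condition. Let a \emph{strategy} consist
of adapted reports $q$, a stopping time $\tau$ at which the user buys
from the provider, and an $\F_m$-measurable claim $x$. We require only
that $x=1$ or $\tau\le m$ whenever $X=1$. The cost of the strategy is
$\E[P(q;x)+c_\tau]$.

\begin{condt} No strategy costs less than truthful play. \end{condt}

Thus nothing is gained by entering late, skipping a revision,
misreporting, making a false claim, or buying on the side.

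Given margins $u_1,\dots,u_{m-1}$ with finite slopes $a_t,b_t$, define
$F_t,G_t$ by Eq.~(\ref{eq:FG}). Their \emph{additive contract} is
\begin{equation}\label{eq:additive}
P(q;1)=1+\sum_tF_t(q_t),\qquad P(q;0)=\sum_tG_t(q_t).
\end{equation}

\begin{theorem}\label{th:class}
Let $m\ge2$ and $1=c_1<\dots<c_m$.
\begin{enumerate}
\item[(i)] For every admissible contract there are unique margins
$u_1,\dots,u_{m-1}$ such that every finite user has
\begin{equation}\label{eq:W}
W=p+\sum_t\E\,u_t(p_t).
\end{equation}
Their slopes satisfy
\begin{equation}\label{eq:slopes}
\sum_{t<j}a_t\le d_j\quad(2\le j\le m),\qquad \sum_tb_t\le1 .
\end{equation}
\item[(ii)] Conversely, if margins satisfy Eq.~(\ref{eq:slopes}), their
additive contract satisfies Eq.~(\ref{eq:W}) and Conditions A, B and T
for every user, finite or not. If all the margins are strictly concave
and $0<p<1$, truthful play is the only optimal strategy, up to null
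sets.
\item[(iii)] The share of an admissible contract is
\begin{equation}\label{eq:share}
\rho(P)=\min_{2\le k\le m}\frac{\Psi_k}{d_k},\qquad
\Psi_k=\sum_{t<k}\frac{c_k}{c_t}\,u_t\!\left(\frac{c_t}{c_k}\right).
\end{equation}
If the contract is additive, $W-p\ge\rho(P)(V-p)$ holds for every user.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Lemmas~\ref{lm:separate} and~\ref{lm:necessary} of the
Appendix, part (ii) is Lemma~\ref{lm:sufficient}, and part (iii) is
Lemma~\ref{lm:share}.
\end{proof}

\subsection{The optimal contract}

For $\rho\in[0,1]$ put $Y_m=0$ and define, for $j=m-1,\dots,1$,
\begin{equation}\label{eq:recursion}
Y_j=\max\left\{Y_{j+1},\ \max_{j<k\le m}
\frac{\rho d_k-d_j+\sum_{s=j}^{k-1}\delta_sY_{s+1}}{c_k-c_j}\right\}.
\end{equation}
Lemma~\ref{lm:recursion} shows that
\begin{equation}
\Phi(\rho)=\sum_tc_t(Y_t-Y_{t+1})
\end{equation}
is continuous and strictly increasing, and that $\Phi(\rho)=1$ has a
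unique root $\rho^*\in(0,1]$. At this root, define fees and thresholds
\begin{equation}
b_t^*=c_t(Y_t-Y_{t+1}),\qquad \theta_t=\frac{b_t^*}{b_t^*+\delta_t}.
\end{equation}
Let $P^*$ be the additive contract of the margins
$u_t^*(p)=\min\{\delta_tp,\;b_t^*(1-p)\}$. Explicitly,
\begin{equation}\label{eq:optimal}
P^*(q;1)=1+\sum_{t:\,q_t<\theta_t}\delta_t,\qquad
P^*(q;0)=\sum_{t:\,q_t\ge\theta_t}b_t^* .
\end{equation}

\begin{theorem}\label{th:main}
Let $m\ge2$ and $1=c_1<\dots<c_m$.
\begin{enumerate}
\item[(i)] Under $P^*$, every user satisfies Condition T and
\begin{equation}
p+\rho^*(V-p)\le W\le V .
\end{equation}
\item[(ii)] For each $\epsilon\in(0,1)$ there is a contract with the
same properties, with $(1-\epsilon)\rho^*$ in place of $\rho^*$, under
which truthful play is the only optimal strategy of every user with
$0<p<1$.
\item[(iii)] No admissible contract has a share larger than $\rho^*$.
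\end{enumerate}
\end{theorem}
\begin{proof}
Parts (i) and (iii) follow from Theorem~\ref{th:class} and
Lemmas~\ref{lm:upper} and~\ref{lm:attain}. For (ii), let
$\kappa=\min(1,d_2)/(m-1)$ and take the margins
\[
(1-\epsilon)u_t^*(p)+\epsilon\kappa p(1-p).
\]
They are strictly concave. They satisfy Eq.~(\ref{eq:slopes}), because
they are convex combinations of two families that do. They are also at
least $(1-\epsilon)u_t^*$, so Theorem~\ref{th:class} completes the
proof.
\end{proof}

\medskip
\noindent\underline{Remarks:}

1. The bound in (iii) persists for some populations that the
coordinator knows in advance. As $P$ ranges over the admissible
contracts, the vector of the numbers $W-p-\rho^*(V-p)$ for the $m-1$
indifferent users ranges over a convex set. By Lemma~\ref{lm:share} and
(iii), this set misses the open positive orthant. A separating
hyperplane then gives one mixture of indifferent users on which no
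admissible contract earns more than $\rho^*$ times the average gain.

2. The bound concerns bills that are determined by probability reports
and the final claim. If the user could also send the message ``buy
now,'' the coordinator could copy the provider's price list and collect
$V$. So $1-\rho^*$ is the cost of requiring that the only advance
messages be truthful probabilities.

\subsection{Multi period options}

The contract $P^*$ is an option that is renewed period by period. A
user whose report is at least $\theta_t$ pays $b_t^*$ in period $t$,
and this amount is credited toward the unit if he claims it. A user
whose report is lower pays nothing in that period, but the provider's
price increase $\delta_t$ is added to his price. The final exercise
price $P^*(q;1)-P^*(q;0)$ always lies in $[0,c_m]$. Margins with a
single kink, like $u_t^*$, also appear as optimal scoring rules in the
different problem of \cite{lhsw}.

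\begin{example}
With prices $1,2,4$ the fees are $b_1^*=b_2^*=1/2$, the thresholds are
$1/3$ and $1/5$, and $\rho^*=1/2$. The coordinator keeps at least half
of the gain from every user.
\end{example}

\section{Mechanism Behavior}

\subsection{Comparison with quadratic contracts}

For users who report in every period, the contracts of \cite{wzh} are
additive, with margins $\kappa_tp(1-p)$. In their notation, the three
period contract has $\kappa_1=(1-\alpha C)k/2$ and
$\kappa_2=\alpha Ck/2$. In all their contracts
$\sum_t\kappa_t=k/2\le\min(1,C-1)$, so Theorem~\ref{th:class} shows
that these bills are admissible for every horizon.

For any admissible contract with quadratic margins,
$\Psi_k=\sum_{t<k}\kappa_t(1-c_t/c_k)$. Taking $k=m$ and $k=2$ in
Eq.~(\ref{eq:share}) and using Eq.~(\ref{eq:slopes}), we get
\begin{equation}\label{eq:quadratic}
\rho(P)\le\min\{1/c_m,\;d_2\}.
\end{equation}
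The optimal share behaves quite differently.

\begin{theorem}\label{th:rates}
For any increasing prices, $\rho^*=1$ if $m=2$ and $\rho^*<1$ if
$m\ge3$. For the prices $c_t=C^{t-1}$ the following hold.
\begin{enumerate}
\item[(i)] If $m=3$, then $\rho^*=2/(C+2)$.
\item[(ii)] If $C>1$ is fixed and $m\to\infty$, then
\[
1-o(1)\le\rho^*\sqrt{c_m}\le\sqrt C+1/\sqrt C .
\]
\item[(iii)] If $c_m>1$ is fixed and $m\to\infty$, then
\[
\rho^*=(1+o(1))\frac{\log\log m}{\log m}.
\]
\end{enumerate}
\end{theorem}

The proof closes the Appendix. In case (iii), the bound of
Eq.~(\ref{eq:quadratic}) is $O(1/m)$. Table~\ref{tb:comparison} gives
some values for $C=2$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|l|}
\hline
$m$ & quadratic, at most & $\rho^*$ & fees $b_1^*,\dots,b_{m-1}^*$\\
\hline
2 & 0.500 & 1.000 & 1\\
3 & 0.250 & 0.500 & 0.500, 0.500\\
4 & 0.125 & 0.400 & 0.400, 0.600, 0\\
5 & 0.063 & 0.286 & 0.286, 0.286, 0.429, 0\\
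6 & 0.031 & 0.232 & 0.232, 0.133, 0.571, 0.063, 0\\
7 & 0.016 & 0.167 & 0.167, 0.065, 0.267, 0.502, 0, 0\\
\hline
\end{tabular}
\caption{\label{tb:comparison}Guaranteed shares when the price doubles
in every period, rounded to three decimals.}
\end{table}

\subsection{The strength of the incentives}

Under $P^*$, a false report costs nothing if it stays on the correct
side of the threshold. A coordinator who values precise reports may
want every error to be costly. For
$\kappa=(\kappa_1,\dots,\kappa_{m-1})\ge0$, call a contract
\emph{$\kappa$-strong} if, for all finite users and adapted reports,
\[
\E P(q;X)\ge W+\sum_t\kappa_t\,\E(q_t-p_t)^2 .
\]

\begin{proposition}
An admissible $\kappa$-strong contract exists if and only if
$\sum_{t<j}\kappa_t\le\min(1,d_j)$ for $2\le j\le m$. The best share of
such a contract is the largest $\rho$ for which there are
$\alpha_t,\beta_t\ge0$ with $\sum_t(\kappa_t+\beta_t)\le1$ and, for
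$2\le k\le m$,
\[
\sum_{t<k}(\kappa_t+\alpha_t)\le d_k,\qquad
\sum_{t<k}\left[\kappa_t\frac{c_k-c_t}{c_k}
+\min\left\{\alpha_t,\;\beta_t\frac{c_k-c_t}{c_t}\right\}\right]
\ge\rho d_k .
\]
\end{proposition}
\begin{proof}
Since $\E(q_t-X)^2=\E(q_t-p_t)^2+\E\,p_t(1-p_t)$, a contract $P$ is
$\kappa$-strong exactly when $P-\sum_t\kappa_t(q_t-x)^2$ satisfies
Condition T1. Apply Lemma~\ref{lm:separate} to this difference. By
uniqueness, the margins of an admissible $\kappa$-strong contract have
the form $\kappa_tp(1-p)+v_t(p)$, where each $v_t$ is a margin.
Conversely, the additive contract of such margins is $\kappa$-strong,
by Lemma~\ref{lm:static} applied to $v_t$.

Let $\alpha_t,\beta_t$ be the slopes of $v_t$. Replacing $v_t$ by
$\min\{\alpha_tp,\beta_t(1-p)\}$ preserves Eq.~(\ref{eq:slopes}) and
does not decrease any $\Psi_k$. Theorem~\ref{th:class} now gives the
displayed conditions. They can be met for some $\rho$ exactly when they
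can be met with $\alpha_t=\beta_t=\rho=0$.
\end{proof}

The trade-off between profit and precision is therefore a linear
program with $O(m^2)$ variables and constraints.

\subsection{\label{sec:finite}Finite populations}

With finitely many users the coordinator also pays for shortfalls.
Consider $n$ users with initial probabilities $p^{(i)}$, direct costs
$V^{(i)}$ and uncorrelated needs. Let $\Gamma=\sum_i(V^{(i)}-p^{(i)})$
be their total gain from pooling. The coordinator buys $\sum_ip^{(i)}$
units in period 1, covers any shortfall in period $m$, and discards any
excess.

\begin{proposition}
Under truthful play in an admissible additive contract with share
$\rho$, the coordinator's expected profit, net of all purchases, is at
least
\[
\rho\,\Gamma-\frac{c_m}2\sqrt{\frac{\Gamma}{\min(1,d_2)}} .
\]
\end{proposition}
\begin{proof}
By Theorem~\ref{th:class}, expected receipts exceed the cost of the
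first purchase by at least $\rho\Gamma$. If $U$ is the total demand,
the expected shortfall is
\[
\E(U-\E U)^+=\tfrac12\E|U-\E U|
\le\tfrac12\Big(\sum_ip^{(i)}(1-p^{(i)})\Big)^{1/2}.
\]
Now apply Eq.~(\ref{eq:gain}).
\end{proof}

For fixed prices, $P^*$ thus earns at least $(\rho^*-o(1))\Gamma$ as
$\Gamma\to\infty$.

\section{Conclusion}

For contracts that bill a risk-neutral user by his own probability
reports and final claim, we have found how much profit is compatible
with truth-telling and participation under every way of learning. Each
such contract charges, in expectation, a sum of two period margins. Its
guarantee is decided by $m-1$ indifferent users, and the best guarantee
is given by one backward recursion.

The optimal contract has a simple form, with one threshold and one fee
per period. It would be interesting to find the corresponding guarantee
for risk-averse users, or for users who may forgo the resource when its
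price is too high.

\section*{Appendix}

Lemma~\ref{lm:separate} does not involve prices, and it assumes no
continuity or boundedness of the contract.

\begin{lemma}\label{lm:separate}
Suppose $P$ satisfies Condition T1 for all finite users. Let $\ell$ be
the affine function with $\ell(x)=P(x,\dots,x;x)$ for $x=0,1$. Then
there are unique margins $u_1,\dots,u_{m-1}$ such that
$W=\ell(p)+\sum_t\E\,u_t(p_t)$ for all finite users.
\end{lemma}
\begin{proof}
We prove existence by induction on $m$. For $m=1$ there are no reports
and $X$ is constant, so the claim is trivial.

Let $m\ge2$. Fixing the first report at $z\in[0,1]$ leaves a contract
$P_z$ for periods $2,\dots,m$. Write $W_z(J)$ for the cost of truthful
play under $P_z$ by a finite user $J$ of these periods. Let $\ell_z$ be
the affine function with $\ell_z(x)=P(z,x,\dots,x;x)$ for $x=0,1$, and
put $w(z)=\ell_z(z)$.

Fix $J$, and let $r$ be his initial probability. For $(z,\lambda)$ in
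the convex set
\[
D=\{\lambda\ge0,\quad \lambda r\le z,\quad \lambda(1-r)\le1-z\},
\]
let $I(z,\lambda)$ be the user who learns in period 2 which of three
branches he is on. With probability $\lambda$ he continues as $J$. With
probability $z-\lambda r$ he is certain to need the unit. Otherwise he
is certain not to need it. His initial probability is $z$, and truthful
play costs him
\[
w(z)+\lambda h(z),\qquad\text{where } h(z)=W_z(J)-\ell_z(r).
\]
A reporting rule consists of a first report and a continuation on each
branch. The cost of any fixed rule is affine in $(z,\lambda)$. By
Condition T1, $w(z)+\lambda h(z)$ is the minimum of these affine
functions, so it is concave on $D$. Taking $\lambda=0$ shows that $w$
is concave on $[0,1]$.

We claim that $h$ is constant on $(0,1)$. For $0<\eta<1/2$, the set $D$
contains $[\eta,1-\eta]\times[0,\eta]$. Both $w$ and $w+\eta h$ are
concave on $(\eta,1-\eta)$, so $w$ and $h$ are continuous there.
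Convolve in $z$ with a smooth probability density of small support. On
a slightly smaller open rectangle, this gives a smooth concave function
$\tilde w(z)+\lambda\tilde h(z)$. Its Hessian has determinant
$-\tilde h'(z)^2$, which must be nonnegative, so $\tilde h'=0$. Letting
the support shrink to a point, and then letting $\eta\to0$, proves the
claim.

The contract $P_{1/2}$ satisfies Condition T1, since a profitable
deviation for $J$ would yield one for $I(1/2,1/2)$. The induction
hypothesis gives margins $u_2,\dots,u_{m-1}$ for $P_{1/2}$. By the
claim, for every finite $J$ and every $z\in(0,1)$,
\[
W_z(J)=\ell_z(r)+\sum_{t\ge2}\E_J\,u_t(p_t).
\]
Now take any finite user with $0<p<1$, condition on $\F_2$, and use
$\E\,\ell_p(p_2)=w(p)$. This gives
$W=w(p)+\sum_{t\ge2}\E\,u_t(p_t)$. The same formula holds for
$p\in\{0,1\}$, because then every $p_t$ equals $p$. Finally,
$u_1=w-\ell$ is a margin.

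For uniqueness, consider a user who learns nothing before period
$j\ge2$ and then learns $X$. He has
\begin{equation}\label{eq:late}
W=\ell(p)+\sum_{t<j}u_t(p),
\end{equation}
and these values determine all the $u_t$.
\end{proof}

\begin{lemma}\label{lm:necessary}
For an admissible contract, $\ell(p)=p$ and Eq.~(\ref{eq:slopes})
holds.
\end{lemma}
\begin{proof}
A user with $p\in\{0,1\}$ has $V=p$, so Conditions A and B give
$\ell(0)=0$ and $\ell(1)=1$. The user in Eq.~(\ref{eq:late}) has
$V\le\min(1,c_jp)$. Condition B therefore gives
\[
\sum_{t<j}u_t(p)\le\min\{1-p,\;d_jp\}.
\]
Divide by $p$ and let $p\downarrow0$ to obtain the bounds on the $a_t$.
Take $j=m$, divide by $1-p$ and let $p\uparrow1$ to obtain the bound on
the $b_t$.
\end{proof}

\begin{lemma}\label{lm:sufficient}
An additive contract whose margins satisfy Eq.~(\ref{eq:slopes}) has
the properties stated in Theorem~\ref{th:class}(ii).
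\end{lemma}
\begin{proof}
For any adapted reports, conditioning the $t$-th term on $\F_t$ gives
\begin{equation}\label{eq:reports}
\begin{split}
\E P(q;X)&=p+\sum_t\E\big[p_tF_t(q_t)+(1-p_t)G_t(q_t)\big]\\
&\ge p+\sum_t\E\,u_t(p_t),
\end{split}
\end{equation}
with equality for truthful reports. This proves Eq.~(\ref{eq:W}) and
Conditions A and T1. Lemma~\ref{lm:static} and Eq.~(\ref{eq:slopes})
also give
\begin{equation}\label{eq:order}
0\le P(q;0)\le1\le P(q;1).
\end{equation}

Given a strategy $(q,\tau,x)$, define adapted reports by
$\hat q_t=q_t$ for $t<\tau$ and $\hat q_t=1$ for $t\ge\tau$. We claim
that, at every point of the probability space,
\begin{equation}\label{eq:pathwise}
P(\hat q;X)\le P(q;x)+c_\tau .
\end{equation}
If $\tau=\infty$, then $\hat q=q$ and $x\ge X$, so the claim follows
from Eq.~(\ref{eq:order}). If $\tau\le m$, then $F_t(1)=0$ gives
\[
P(\hat q;X)\le P(\hat q;1)\le1+\sum_{t<\tau}a_t\le c_\tau ,
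\]
and $P(q;x)\ge0$. Eqs.~(\ref{eq:reports}) and (\ref{eq:pathwise})
together prove Condition T. Condition B follows, because the strategy
with $q=0$, $x=0$ and an optimal $\tau$ costs $V$.

Suppose now that the margins are strictly concave, that $0<p<1$, and
that the strategy is optimal. Then almost surely $\hat q_t=p_t$ for all
$t$, and Eq.~(\ref{eq:pathwise}) is an equality. Since $\hat q_1=p<1$,
we have $\tau>1$ and $q_1=p$. Hence $P(q;x)\ge G_1(p)>0$, which makes
Eq.~(\ref{eq:pathwise}) strict on $\{\tau\le m\}$. So $\tau=\infty$ and
$q=\hat q$ almost surely. Finally, $P(q;1)\ge1+F_1(p)>P(q;0)$ forces
$x=X$.
\end{proof}

The next lemma writes the value of the user's stopping problem through
a random price. The device belongs to the family of reservation indices
\cite{weitzman,bank,kww}. We prove the form that we need.

\begin{lemma}\label{lm:index}
For every finite user there is a random variable $Z\in[1,c_m]$ such
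that $V=\E[XZ]$ and
\begin{equation}\label{eq:index}
\E\big[X(Z-c_t)^+\mid\F_t\big]\le c_t(1-p_t)\qquad(1\le t<m).
\end{equation}
\end{lemma}
\begin{proof}
We construct $Z_1\le\dots\le Z_m=c_m$ backward, so that $Z_t\ge c_t$
and $\E[XZ_t\mid\F_t]=V_t$. Suppose $Z_{t+1}$ is given. Then
$\E[XZ_{t+1}\mid\F_t]=\E[V_{t+1}\mid\F_t]$. On each atom of $\F_t$
where this quantity is at most $c_t$, put $Z_t=Z_{t+1}$.

On any other atom, consider the continuous function
$\xi\mapsto\E[X\min(Z_{t+1},\xi)\mid\F_t]$. It equals $c_tp_t\le c_t$
at $\xi=c_t$, and it exceeds $c_t$ at $\xi=c_m$. Choose $\xi\ge c_t$ at
which it equals $c_t$, and put $Z_t=\min(Z_{t+1},\xi)$. In both cases
the required properties follow from Eq.~(\ref{eq:bellman}).

Let $Z=Z_1$. Then $\E[XZ]=V$ and $(Z-c_t)^+\le Z_t-c_t$. So the left
side of Eq.~(\ref{eq:index}) is at most $V_t-c_tp_t\le c_t(1-p_t)$.
\end{proof}

\begin{lemma}\label{lm:share}
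Theorem~\ref{th:class}(iii) holds, and the infimum defining $\rho(P)$
is attained by an indifferent user.
\end{lemma}
\begin{proof}
Let $\rho=\min_k\Psi_k/d_k$. By Eq.~(\ref{eq:W}), the $k$-th user of
Example~\ref{ex:indiff} has
\[
W-p=\sum_{t<k}\frac1{c_t}u_t(c_t/c_k)=\frac{\Psi_k}{c_k},\qquad
V-p=\frac{d_k}{c_k}.
\]
Hence $\rho(P)\le\rho$.

For the reverse inequality define, for $s\ge0$,
\[
\varphi_t(s)=(1+s)\,u_t\!\left(\frac1{1+s}\right)
=\min_q\,[F_t(q)+sG_t(q)],
\]
where the second equality is Lemma~\ref{lm:static}. Thus $\varphi_t$ is
concave and nondecreasing, with $\varphi_t(0)=0$. Take a finite user
and the variable $Z$ of Lemma~\ref{lm:index}. On an atom of $\F_t$ with
$p_t>0$, apply Jensen's inequality conditionally on $X=1$, and then
Eq.~(\ref{eq:index}). This gives
\[
\E\left[X\varphi_t\!\left(\frac{(Z-c_t)^+}{c_t}\right)
\,\Big|\,\F_t\right]
\le p_t\,\varphi_t\!\left(\frac{1-p_t}{p_t}\right)=u_t(p_t).
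\]
Where $p_t=0$, the first and last expressions are both zero. Summing
over $t$, we obtain
\[
W-p\ge\E[X\psi(Z)],\qquad\text{where }
\psi(z)=\sum_t\varphi_t\!\left(\frac{(z-c_t)^+}{c_t}\right).
\]
The function $\psi$ is concave on each interval $[c_k,c_{k+1}]$. Also
$\psi(1)=0$, and $\psi(c_k)=\Psi_k\ge\rho(c_k-1)$ for $k\ge2$.
Therefore $\psi(z)\ge\rho(z-1)$ on all of $[1,c_m]$, and
\[
W-p\ge\rho\,\E[X(Z-1)]=\rho(V-p).
\]

Finally, consider an additive contract and an arbitrary user. For an
integer $N\ge1$, let $\mathcal G_t\subseteq\F_t$ be generated by
$\lfloor Np_1\rfloor,\dots,\lfloor Np_t\rfloor$. Since $p_m=X$, this
defines a finite user with the same need. He has fewer stopping times,
so his direct cost is at least $V$. His probabilities
$\E[p_t\mid\mathcal G_t]$ are within $1/N$ of $p_t$. The margins are
Lipschitz, so his expected payment tends to $W$ as $N\to\infty$. The
inequality passes to the limit.
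\end{proof}

The remaining proofs use the following system of inequalities in
$y_1,\dots,y_{m-1}\ge0$:
\begin{equation}\label{eq:system}
d_j+\sum_{t=j}^{k-1}y_t(c_k-c_t)\ge\rho d_k\qquad(1\le j<k\le m).
\end{equation}

\begin{lemma}\label{lm:recursion}
The function $\Phi$ is continuous and strictly increasing, and
$\Phi(\rho)=1$ has a unique root $\rho^*\in(0,1]$. For $\rho\in[0,1]$,
the numbers $y_t=Y_t-Y_{t+1}$ solve Eq.~(\ref{eq:system}), and whenever
$y_j>0$ the inequality $(j,k)$ is tight for some $k$. Every nonnegative
solution $y'$ has $\sum_tc_ty'_t\ge\Phi(\rho)$.
\end{lemma}
\begin{proof}
For any $y'\ge0$ put $Y'_j=\sum_{t\ge j}y'_t$, with $Y'_m=0$. Since
$c_k-c_t=\sum_{s=t}^{k-1}\delta_s$, we have
\begin{align}
\sum_{t=j}^{k-1}y'_t(c_k-c_t)
&=(c_k-c_j)Y'_j-\sum_{s=j}^{k-1}\delta_sY'_{s+1},\label{eq:abel1}\\
\sum_tc_ty'_t&=Y'_1+\sum_{s=1}^{m-1}\delta_sY'_{s+1}.\label{eq:abel2}
\end{align}
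By Eq.~(\ref{eq:abel1}), $y'$ solves the system exactly when each
$Y'_j$ is at least the right side of Eq.~(\ref{eq:recursion}) evaluated
at $Y'$. This proves the statements about $y$. That right side is
nondecreasing in the later variables, so backward induction gives
$Y'_j\ge Y_j$ for every solution $y'$. Eq.~(\ref{eq:abel2}) then gives
$\sum_tc_ty'_t\ge\Phi(\rho)$.

By the same induction, each $Y_j$ is continuous and nondecreasing in
$\rho$, and vanishes at $\rho=0$. For $j=1$, the $k$-th fraction in
Eq.~(\ref{eq:recursion}) is $\rho$ plus a weighted average of
$Y_2,\dots,Y_k$. It is largest at $k=2$, so $Y_1=\rho+Y_2$. By
Eq.~(\ref{eq:abel2}), $\Phi$ is therefore continuous and strictly
increasing, with $\Phi(0)=0$ and $\Phi(1)\ge1$.
\end{proof}

\begin{lemma}\label{lm:upper}
Every admissible contract has $\rho(P)\le\rho^*$.
\end{lemma}
\begin{proof}
Conditions A and B give $\rho=\rho(P)\in[0,1]$. Put $y'_t=b_t/c_t$. By
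Eq.~(\ref{eq:tent}), the $t$-th term of $\Psi_k$ is at most
$\min\{a_t,\,y'_t(c_k-c_t)\}$. Use the first bound for $t<j$ and the
second for $t\ge j$. Then Eqs.~(\ref{eq:share}) and (\ref{eq:slopes})
show that $y'$ solves Eq.~(\ref{eq:system}). By
Lemma~\ref{lm:recursion}, $\Phi(\rho)\le\sum_tb_t\le1$.
\end{proof}

The system (\ref{eq:system}) chooses between the two bounds in a
special pattern, with a single switch at period $j$. To show that $P^*$
attains $\rho^*$ we must control all the other patterns. We use the
diminishing returns argument familiar from the greedy algorithm for
submodular functions \cite{edmonds}.

\begin{lemma}\label{lm:attain}
The margins $u_t^*$ satisfy Eq.~(\ref{eq:slopes}), and they have
$\Psi_k\ge\rho^*d_k$ for all $k$.
\end{lemma}
\begin{proof}
The slopes of $u_t^*$ are at most $\delta_t$ and $b_t^*$. Since
$\sum_{t<j}\delta_t=d_j$ and $\sum_tb_t^*=1$, Eq.~(\ref{eq:slopes})
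holds.

Write $\rho=\rho^*$ and $y_t=b_t^*/c_t$. For
$S\subseteq\{1,\dots,m-1\}$ define
\begin{equation}\label{eq:H}
\begin{split}
H(S)&=\sum_{s=1}^{m-1}\delta_s
\Big(\rho-\sum_{t\in S,\,t\le s}y_t\Big)^+\\
&=\max_{1\le k\le m}\Big[\rho d_k-\sum_{t\in S,\,t<k}y_t(c_k-c_t)\Big].
\end{split}
\end{equation}
The second equality holds because the quantity in parentheses is
nonincreasing in $s$. The sum of the positive terms is thus the largest
partial sum.

Let $T_j=\{j,\dots,m-1\}$, with $T_m=\emptyset$. By
Lemma~\ref{lm:recursion} and $\rho\le1$, we have $H(T_j)\le d_j$ for
all $j$, with equality if $y_j>0$. In particular $H(T_1)=0$. Put
$\Delta_j=H(T_{j+1})-H(T_j)$. If $y_j=0$ then $\Delta_j=0$, and
otherwise $\Delta_j\le d_{j+1}-d_j$. Hence
\[
\Delta_j\le\delta_j,\qquad \sum_j\Delta_j=H(\emptyset).
\]

The difference $(\rho-v)^+-(\rho-v-y_j)^+$ is nonincreasing in $v$. So
adding $j$ to a subset of $T_{j+1}$ lowers $H$ by at least $\Delta_j$.
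Build an arbitrary $S$ by adding its elements in decreasing order. This
gives
\begin{equation}\label{eq:greedy}
H(S)\le H(\emptyset)-\sum_{j\in S}\Delta_j
=\sum_{j\notin S}\Delta_j\le\sum_{j\notin S}\delta_j .
\end{equation}

Now fix $k$. Let $S$ consist of all $t\ge k$ and of those $t<k$ for
which $y_t(c_k-c_t)\le\delta_t$. Eqs.~(\ref{eq:H}) and
(\ref{eq:greedy}) give
\[
\rho d_k\le\sum_{t<k}\min\{\delta_t,\;y_t(c_k-c_t)\}=\Psi_k .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rates}]
\emph{Small horizons.} For $m=2$ we have $\Phi(\rho)=\rho$. For $m=3$,
\[
\Phi(\rho)=\rho+\frac{c_2}{\delta_2}(\rho d_3-d_2)^+,
\qquad\text{so}\qquad
\rho^*=\frac{\delta_2+c_2d_2}{\delta_2+c_2d_3}.
\]
Substituting $c_2=C$ and $c_3=C^2$ gives (i).

\emph{A general upper bound.} Let $y_t=b_t^*/c_t$. Take $k=m$ in
Eq.~(\ref{eq:system}). Using $\sum_tc_ty_t=1$ and
$c_m-c_t\le c_t(c_m/c_j-1)$ for $t\ge j$, we get
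\[
\rho^*\le\frac{c_j+c_m/c_j-2}{c_m-1}\le\frac1{c_j}+\frac{c_j}{c_m}
\qquad(1\le j<m).
\]
For $m\ge3$ and $j=2$, the middle expression is less than $1$, because
$(c_2-1)(c_m-c_2)>0$. For geometric prices, $j=\lceil m/2\rceil$ gives
the upper bound in (ii).

\emph{A general lower bound.} Put $\Lambda=\log(d_m/d_2)$. We claim
that a number $\rho\in(0,1)$ is at most $\rho^*$ whenever
\begin{equation}\label{eq:lower}
\rho\left(1+\frac{\Lambda}{\log(1/\rho)}\right)
+\frac{\rho^2d_m}{1-\rho}\le1 .
\end{equation}
Let $L=1+\lfloor\Lambda/\log(1/\rho)\rfloor$. For $0\le i\le L$, let
$t_i$ be the last period with $d_{t_i}\le\rho^id_m$. Then
$m=t_0>t_1\ge\dots\ge t_L=1$. Let $y'_t$ be $\rho$ times the number of
indices $i\ge1$ with $t_i=t$. By Eq.~(\ref{eq:lower}),
\[
\sum_tc_ty'_t\le\rho\sum_{i=1}^L(1+\rho^id_m)\le1 .
\]
Given $j<k$, take the largest $i$ with $t_i\ge j$. Then
$d_j\ge\rho d_{t_i}$. Indeed, both sides vanish if $i=L$, and otherwise
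$d_j>\rho^{i+1}d_m\ge\rho d_{t_i}$. If $k\le t_i$, this already gives
inequality $(j,k)$ of Eq.~(\ref{eq:system}). If $k>t_i$, then $i\ge1$,
and the term $y'_{t_i}(c_k-c_{t_i})\ge\rho(d_k-d_{t_i})$ supplies the
remainder. Lemma~\ref{lm:recursion} now gives $\Phi(\rho)\le1$, which
proves the claim.

Fix $\epsilon\in(0,1)$. In case (ii), take
$\rho=(1-\epsilon)/\sqrt{c_m}$. The left side of Eq.~(\ref{eq:lower})
tends to $(1-\epsilon)^2$. In case (iii) we have $\Lambda=\log m+O(1)$,
and for $\rho=(1-\epsilon)\log\log m/\log m$ the left side tends to
$1-\epsilon$. This proves both lower bounds.

\emph{The upper bound in (iii).} Write $\rho=\rho^*$, and keep
$y_t=b_t^*/c_t$. For $t\ge2$ we have
$d_{t+1}=Cd_t+d_2\le(c_m+1)d_t$. Start with $j_0=2$, and let $j_{i+1}$
be the first period with $d_{j_{i+1}}\ge d_{j_i}/(\epsilon\rho)$, for
as long as one exists. Let $j_N$ be the last period obtained, and put
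$K=(c_m+1)/(\epsilon\rho)$. Then $d_{j_{i+1}}\le Kd_{j_i}$, and hence
$d_m\le K^{N+1}d_2$.

Apply Eq.~(\ref{eq:system}) to the pair $(j,k)=(j_i,j_{i+1})$. Since
$c_k-c_t\le d_k$, it gives
\[
\sum_{j_i\le t<j_{i+1}}y_t\ge(1-\epsilon)\rho .
\]
These blocks are disjoint and $\sum_ty_t\le1$, so
$N\le1/((1-\epsilon)\rho)$. Therefore
\[
\Lambda\le\left(1+\frac1{(1-\epsilon)\rho}\right)
\log\frac{c_m+1}{\epsilon\rho}.
\]
The right side decreases in $\rho\in(0,1]$. At
$\rho=\gamma\log\log m/\log m$ it equals
$(1+o(1))\log m/(\gamma(1-\epsilon))$. If $\gamma(1-\epsilon)>1$, this
is less than $\Lambda$ for large $m$. Thus
\[
\limsup_{m\to\infty}\ \rho^*\,\frac{\log m}{\log\log m}
\le\frac1{1-\epsilon},
\]
and letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
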